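# Identifying Discrete Latent Hierarchies One Leaf at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kong et al. (2024) states that a discrete latent hierarchical model is identified, up to Markov equivalence and a merging operation, under faithfulness and conditions on its atomic covers. We show that this statement is false, so it has no proof at full strength. It fails for three separate reasons, two of which persist when faithfulness is strengthened to rank faithfulness. We then prove a corrected theorem with one new hypothesis for each failure. It allows unknown and unequal numbers of states, non-leaf observed variables, triangles and colliders, and it identifies the entire joint distribution. The proof is an induction that either deletes a leaf or makes one latent variable observed. It uses only linear algebra and d-separation.

## 1 Introduction

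Kong et al. [1] model the concepts behind high-dimensional data as discrete variables in a directed acyclic graph (DAG). They first extract the lowest-level concepts from the data. Their main result, the Discrete Hierarchical Identification theorem, then asserts that the distribution of these concepts determines the hierarchy above them.

Their proof equates the non-negative rank of a probability table with the number of states of a smallest trek-separating set. It then invokes the correctness of a three-phase search algorithm for linear models [2]. This leads to the following question:

> *Can a discrete hierarchy be identified by a short argument that works directly with its probability tables?*

Under the hypotheses of [1] it cannot be identified at all. Under corrected hypotheses, a short argument exists. The conditional table of a leaf can be changed without affecting any other variable. If a rank bound survives every such change, it constrains the parents of that leaf, and this is enough to match the latent variables of two models one at a time.

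Our contributions are the following.

- We give three counterexamples to the main theorem of [1] (Theorem 4.3). We also show that the rank formula used in its proof fails in both directions.
- We prove a corrected theorem (Theorem 4.5) without trek separation, non-negative rank, Kruskal's theorem or a search algorithm.
- The counterexamples show that none of the three new hypotheses can be deleted.

Theorem 4.5 is not the original statement. Its conclusion is stronger, and its hypotheses are stronger in three respects and weaker in others.

## 2 Related Work

**Rank-based structure learning.** Atomic covers and the rank-based search come from work on linear models [2, 3]. That work assumes rank faithfulness for covariance matrices, and our Condition 4.2 is a discrete analogue. A later paper of Kong et al. [4] also assumes a form of rank faithfulness, for a different model. For discrete data, Gu [5] recovers bipartite graphs from ranks of flattened tensors. Chen et al. [6] use tensor ranks when every latent variable has three observed pure children and no two observed variables are adjacent.

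**Discrete latent variable identification.** Many results rest on Kruskal's uniqueness theorem [7, 8]. Gu and Dunson [9] apply it layer by layer to multi-level binary hierarchies. Allman et al. [10] study parameter identification when the DAG is known. The results closest to Theorem 4.5 are [6] and [9], and making latent variables observed from the bottom up is the strategy of [9]. Here we are not told the levels, the numbers of states, or which observed variables are leaves.

We borrow three further devices. The count in Condition 4.4-i is modelled on the row-deletion condition of Anderson and Rubin [11]. Covered-edge reversal is due to Chickering [12]. The linear algebra in Step 2 of Lemma A3 is of the kind used for the full-rank case of Kruskal's theorem. Our second counterexample is in the spirit of the observational equivalences studied by Evans [13].

**Extracting the lowest-level concepts.** The first stage of [1] builds on Kivva et al. [14]. Zhang, Wang and Gu [15] give a short argument for splitting a mixture label into its components. We do not revisit that stage.

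## 3 Discrete Hierarchical Models

**Data-generating process.** A *model* $(\mathcal G,P)$ consists of a DAG on $\mathbf V=\mathbf D\cup\mathbf Z$ and a strictly positive law
$$P(\mathbf V)=\prod_{v\in\mathbf V}P(v\mid \mathrm{Pa}(v)).$$
Each variable has finitely many states, at least two, and all leaves lie in $\mathbf D$. In [1], the variables of $\mathbf D$ generate continuous data $\mathbf x$ and are recovered from it in the first stage. We therefore call $\mathbf D$ *observed* and $\mathbf Z$ *latent*.

**Notation.** We write $\|S\|$ for the number of joint states of a set $S$, and $P_{A,B}$ for the joint probability table of disjoint sets $A$ and $B$. Juxtaposition denotes union. A *pure child* of $z$ has $z$ as its only parent. Every vertex is a descendant of itself, and its other descendants are *proper*. The set $\mathcal M(\mathcal G)$ contains all laws on the given state spaces that factorize along $\mathcal G$, including laws with zeros.

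**Objectives.** We ask whether two models with the same law of $\mathbf D$ must have Markov equivalent graphs, after the latent variables are renamed.

## 4 Identifiability of Discrete Hierarchies

Section 4.1 recalls the claim of [1], Section 4.2 refutes it, and Section 4.3 gives the corrected theorem.

### 4.1 General Conditions

The hypotheses of [1] refer to *atomic covers*. Every observed singleton is one. A latent singleton $\{z\}$ is one if both of the following hold:

- some of its pure children, themselves forming atomic covers, have at least $\|z\|+1$ joint states;
- some of its other neighbours also have at least $\|z\|+1$ joint states.

A set that splits into smaller atomic covers is not atomic. We read this clause as allowing any number of parts; our first counterexample is also valid if only two parts are allowed. In all our examples every singleton is an atomic cover, so there are no others.

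**Condition 4.1 (Hypotheses of [1]).**

- **i. [Non-degeneracy]** The law is positive, and different parent states give different conditional laws.
- **ii. [No twins]** No two variables of $\mathbf V$ have the same neighbours in the graph that includes $\mathbf x$.
- **iii. [Maximality]** No variable of $\mathbf V$ can be split in two while keeping the Markov property and ii.
- **iv. [Faithfulness]** Every conditional independence comes from a d-separation.
- **v. [Covers]** Each latent variable has a unique atomic cover and lies in no triangle.
- **vi. [Colliders]** Let $C$ consist of common children of atomic covers $L_1,L_2$, and let $A$ be a minimal set d-separating these covers. If any of the four sets contains a latent variable, then $\|C\|+\|A\|\ge\|L_1\|+\|L_2\|$.

The main theorem of [1] claims that Condition 4.1 identifies the Markov equivalence class of $\mathcal O_{\min}(\mathcal G)$. The operator $\mathcal O_{\min}$ merges a latent cover into its latent parent. It acts only if the pure children of that cover, or its siblings, form a single atomic cover.

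We also use a stronger form of faithfulness.

**Condition 4.2 (Rank Faithfulness).** For disjoint $A,B\subseteq\mathbf V$, every minor of $P_{A,B}$ that vanishes at $P$ vanishes at every law in $\mathcal M(\mathcal G)$.

**Discussion.** There are finitely many such minors, and each is a polynomial in the conditional tables. Condition 4.2 therefore holds *generically*, that is, outside a proper algebraic subset of the parameter space. The same is true of non-degeneracy. Condition 4.2 implies faithfulness (Lemma A1).

### 4.2 Failure of the Original Theorem

**Theorem 4.3 (Non-identifiability).** *Each pair of graphs below carries two models that satisfy Condition 4.1 and have the same observed law. In each pair the graphs are fixed by $\mathcal O_{\min}$ and are not Markov equivalent. In (b) and (c), both models can be chosen rank faithful.*

- **(a) Star.** *All variables are binary. In $\mathcal G$, one latent $z$ has four observed children $d_1,\dots,d_4$. The graph $\mathcal G'$ is a complete DAG on $d_1,\dots,d_4$.*
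- **(b) Shortcut.** *All variables are binary. In $\mathcal G$, a latent $y$ has four latent children, and each of these has four observed children. A further observed variable $d_0$ has these sixteen observed variables as parents. The graph $\mathcal G'$ is $\mathcal G$ with the edge $y\to d_0$ added.*
- **(c) Diamond.** *The latent $z,z'$ and the observed $a,b$ are binary, and the observed $d,d'$ are ternary. The graphs are*
$$\mathcal G:\ d\leftarrow z\to\{a,b\}\to z'\to d',\qquad \mathcal G':\ d\leftarrow z\leftarrow\{a,b\}\leftarrow z'\to d'.$$

**Proof sketch.** In (a), the observed law has no conditional independences, so it is faithful to a complete DAG. In (b), the law of $d_0$ given the other observed variables is already unrestricted, so the extra edge leaves no trace. In (c), a single child does not reveal whether its parent is a common cause or a common effect of $a$ and $b$. Appendix A1 gives the proof.

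**Where the original proof breaks.** The rank formula of [1] equates $\operatorname{rank}_+P_{A,B}$ with the least number of joint states of a t-separating set. Its proof treats the index of a minimal non-negative factorization as a set of vertices of $\mathcal G$, which it need not be.

The rank can be smaller than the formula predicts. For the complete DAG in (a), $P_{d_1d_2,\,d_3d_4}$ has non-negative rank 2. Two disjoint edges join the two sides, so t-separation needs 4 states.

The rank can also be larger. Take $a\to c\leftarrow b$, with $a,c$ binary and $b$ ternary. The vertex $c$ t-separates $\{a,c\}$ from $\{b\}$, so the formula gives at most 2. However, $P_{ac,\,b}$ has rank 3 when $a,b$ are uniform and $c=\mathbf 1\{a=b\}$. It therefore has rank 3 generically.

### 4.3 Identification of Anchored Hierarchies

**Remarks on the problem.** Pairs (b) and (c) show that strengthening faithfulness to rank faithfulness is not enough. The graphical hypotheses must change too.

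**High-level description of the approach.** We compare two models with the same observed law. A rank bound read from one graph holds for that common law. By rank faithfulness, it then holds for every choice of conditional tables on the other graph. We test it on tables that copy a variable or indicate an event.

**Condition 4.4 (Anchored Hierarchies).** The latent variables can be listed as $z_1,\dots,z_m$, and each can be assigned a nonempty set of its pure children, called its *anchors*, with the two properties below. A *block* of $z_i$ is a set of its anchors with at least $\|z_i\|$ joint states.

- **i. [Count]** After any one anchor of $z_i$ is removed, the rest contain two disjoint blocks. Also, $z_i$ has a neighbour that is not one of its anchors.
- **ii. [Order]** If $w$ is a proper descendant of an anchor of $z_i$, every latent parent of $w$ is among $z_1,\dots,z_{i-1}$.

**Discussion on the conditions.** Anchors may be latent, may have children, and may have fewer states than their parent. Neither the anchors nor the order need be known.

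When all variables are binary, part i asks for three pure children and one more neighbour. A singleton cover in [1] then needs two pure children and two more neighbours.

Part ii holds in rooted trees, and in multi-level DAGs whose edges run from each level to the next one down: list the latent variables from the bottom up. It also holds in any DAG whose anchors are leaves. We impose no condition on twins, maximality or colliders, and we do not forbid triangles.

**Theorem 4.5 (Anchored Hierarchical Identification).** *Let $(\mathcal G,P)$ and $(\mathcal G',P')$ satisfy Conditions 4.2 and 4.4, and suppose that $P(\mathbf D)=P'(\mathbf D)$. After the latent variables and their states are renamed, $P=P'$, and $\mathcal G$ is Markov equivalent to $\mathcal G'$.*

**Proof sketch.** If $\mathcal G$ has a leaf whose parents are all observed, that leaf can be deleted from both models (Lemma A2). Otherwise the anchors of $z_1$ are leaves. Then $\mathcal G'$ has a latent variable with the same joint law with $\mathbf D$ as $z_1$ (Lemma A3), and we declare it observed in both models. Appendix A2 gives the proof.

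**Role of each hypothesis.** None of the three hypotheses can be deleted, even if Condition 4.1 is assumed as well.

| Pair in Theorem 4.3 | Both rank faithful | Both satisfy Count | Both satisfy Order |
|---|---|---|---|
| (a) Star | no | yes | yes |
| (b) Shortcut | yes | yes | no |
| (c) Diamond | yes | no | yes |

In (a) and (b), take three pure children of each latent variable as anchors. In (c), take $d$ and $d'$.

## 5 Conclusion

The hierarchical identification theorem of [1] is false as stated. Rank faithful anchored hierarchies are identifiable, by an elementary induction on leaves.

**Limitations:** Condition 4.4 is sufficient, and we do not claim that it is the weakest possible. It does not cover latent variables with fewer than three pure children, including those that have pure children only jointly with observed variables. Theorem 4.5 compares models that both satisfy its hypotheses, and it gives no finite-sample guarantee.

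---

# Appendix

## A1 Proof for Theorem 4.3

**Checks common to all pairs.** Code states by integers, and give each observed variable $d_i$ a child $x_i=d_i+\varepsilon_i$, with independent $\varepsilon_i$ uniform on $[0,1/2]$. This meets the conditions of [1] on the generating function, and equal laws of $\mathbf D$ give equal laws of $\mathbf x$.

- There are no twins. Each observed variable has its own $x_i$, and different latent variables have different pure children.
- Maximality holds. A variable with two or three states cannot be split into two nontrivial variables, whether their numbers of states add or multiply.
- Each latent variable is binary. It has pure children with at least three joint states, and other neighbours with at least three joint states. So the atomic covers are the singletons.
- Every graph here that has a latent variable is bipartite, so it has no triangle.
- The collider condition is vacuous in (a). Each graph in (b) and (c) has one collider, whose parents are binary and pairwise d-connected given $\emptyset$. A separating set is therefore nonempty, and $\|C\|+\|A\|\ge2+2$.
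- The operator $\mathcal O_{\min}$ does nothing. Latent variables are adjacent only in (b), where each child $z$ of $y$ that is latent has four pure children and at least three siblings.

The graphs differ in their number of vertices in (a), and in their number of edges in (b). In (c), the neighbour of $d$ is an unshielded collider only in $\mathcal G'$. So no pair is Markov equivalent.

It remains to choose the laws. Call positive parameters *good* if they are non-degenerate and rank faithful. Generic parameters are good.

**Pair (a).** Choose good parameters on the star such that, for each $j\le4$, the likelihood ratio
$$\prod_{i<j}\frac{P(d_i\mid z=1)}{P(d_i\mid z=0)}$$
is injective in $(d_1,\dots,d_{j-1})$. This also holds generically.

The observed law factorizes along the complete DAG. The probability $P(d_j=1\mid d_1,\dots,d_{j-1})$ is a strictly monotone function of the ratio above, so this factorization is non-degenerate. In the star, any two observed variables are d-connected given any set of other observed variables. The observed law thus has no conditional independences, and it is faithful to the complete DAG.

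**Pair (b).** Let $D_0$ be the sixteen observed parents of $d_0$. Map positive parameters of $\mathcal G'$ to positive parameters of $\mathcal G$ by keeping the tables of the tree and giving $d_0$ the table
$$P(d_0\mid D_0)=\sum_y P'(d_0\mid D_0,y)\,P'(y\mid D_0).$$
This map is rational and preserves the observed law. It is onto, because the table of $d_0$ may ignore $y$. A nonzero polynomial therefore pulls back to a nonzero rational function. Hence generic parameters of $\mathcal G'$ are good and have a good image.

**Pair (c).** Let $\mathcal N$ be the set of positive laws $P(a,b)P(d\mid a,b)P(d'\mid a,b)$ whose two conditional tables have rank at most 2. Positive parameters of either graph give an observed law in $\mathcal N$.

Take a mixture of two positive product laws on $(a,b,d)$ that differ in each of the three factors. Let $d'$ be a conditionally independent copy of $d$ given $(a,b)$. This defines $P_0\in\mathcal N$.

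The three $2\times2$ slices $P_0(a,b,d=j)$ span a plane. In the coordinates $(\lambda,\mu)$ given by the two product laws, the determinant on this plane is a nonzero multiple of $\lambda\mu$. Simple real roots persist under perturbation. So, for every law in the intersection $U$ of $\mathcal N$ with a small open ball around $P_0$, the slices are again positive combinations of two positive product laws. The same holds with $d'$ in place of $d$.

For each law in $U$ we thus obtain a binary $z$ given which $a,b,d$ are independent, and a binary $z'$ given which $a,b,d'$ are independent. The positive law
$$P(a,b)\,P(z\mid a,b)\,P(d\mid z)\,P(z'\mid a,b)\,P(d'\mid z')$$
has the required marginal and factorizes along both graphs.

Good parameters are dense and form a semialgebraic set. We use two standard facts [17]: polynomial images of semialgebraic sets are semialgebraic, and $\dim(\overline S\setminus S)<\dim S$ for every nonempty semialgebraic $S$. For either graph, the laws in $U$ that come from good parameters form a dense semialgebraic subset of $U$. Its complement in $U$ has dimension less than $\dim U$. The two subsets therefore intersect. ∎

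## A2 Proof for Theorem 4.5

We cite one result, the soundness and completeness of d-separation [16]. For fixed finite state spaces of size at least two, $A\perp B\mid C$ holds throughout $\mathcal M(\mathcal G)$ if and only if $C$ d-separates $A$ from $B$.

A *proxy* of a vertex $c$ is the end of a path that starts at $c$, always moves from a latent vertex to one of its anchors, and stops at the first observed vertex. An observed vertex is its own proxy.

**Lemma A1 (Basic Properties).** *Under Conditions 4.2 and 4.4, the following hold.*

- **(a)** *Conditional independence under $P$ is equivalent to d-separation.*
- **(b)** *If a set $R$ is dependent on a vertex $v\notin R$, the laws $P(R\mid v=t)$ are pairwise distinct.*
- **(c)** *For each block $B$ of a latent $y$, there is a set $B^*$ of proxies of members of $B$ such that the laws $P(B^*\mid y=t)$ are linearly independent. If $B$ is observed, we may take $B^*=B$.*
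- **(d)** *Let $C$ be a set of anchors of $y$. Given $y$, the proxies of members of $C$ are jointly independent of the vertices that descend from no member of $C$. These vertices include the proxies of the other anchors of $y$.*
- **(e)** *Every vertex has a proxy whose path avoids any two given other vertices.*

*Proof.* (a) A conditional independence is the vanishing of certain $2\times2$ minors. Apply Condition 4.2 and the cited result.

(b) Equality of two of these laws is also the vanishing of $2\times2$ minors. The set $\mathcal M(\mathcal G)$ is closed under permuting the states of $v$. So equality for one pair of states forces equality for all pairs, which means $R\perp v$.

(c) Starting from $B$, repeatedly replace each latent member by one of its blocks, until an observed set $B^*$ remains. Choose tables that make $y$ uniform and make each block used an injective function of its parent. Then $P_{B^*,\,y}$ has rank $\|y\|$ for this law, and hence also for $P$.

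(d) Each vertex on a proxy path from $C$ has a single parent, which is $y$ or the preceding vertex. The non-descendants of $C$ form an ancestral set containing $y$, so the factorization gives the independence. The ancestors of a proxy of another anchor are the vertices of its own path, $y$, and the ancestors of $y$. None of these lies in $C$.

(e) This is trivial for an observed vertex. A latent vertex has at least three anchors, and paths from different anchors are disjoint because parents on them are unique. ∎

From now on, the two models are as in Theorem 4.5, and primes refer to the second. Condition 4.2 gives the following **transfer principle**: an upper bound on the rank of a table of observed variables under their common law holds throughout both $\mathcal M(\mathcal G)$ and $\mathcal M(\mathcal G')$.

**Lemma A2 (Deleting a Leaf).** *Let $w$ be a leaf of $\mathcal G$ whose parent set $Q$ is observed. Then $w$ has no latent neighbour in $\mathcal G'$. Moreover, edges at $w$ can be reversed, without changing $\mathcal M(\mathcal G')$, so that $w$ becomes a leaf of $\mathcal G'$ with parent set $Q$.*

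*Proof.* By Lemma A1(a) in $\mathcal G$, an observed $p\ne w$ lies in $Q$ exactly when it depends on $w$ given $\mathbf D\setminus\{w,p\}$. Let the *blanket* consist of the parents, children and children's other parents of $w$ in $\mathcal G'$.

**Step 1: The blanket is observed.** Otherwise some latent $y$ of $\mathcal G'$ is adjacent to $w$ or shares an observed child with $w$. Put $k=\|y\|$. By Condition 4.4-ii and acyclicity, $w$ is not a proper descendant of an anchor of $y$. Choose an anchor $c$ of $y$ and an observed $p$ as follows.

- If $w$ is not an anchor of $y$, let $c$ be any anchor and let $p$ be a proxy of $c$.
- If $w$ is an anchor of $y$, let $c=w$. Take a neighbour of $y$ that is not one of its anchors, and let $p$ be a proxy of it whose path avoids $y$. This neighbour descends from no anchor of $y$, again by Condition 4.4-ii and acyclicity. Hence neither does $p$.

In both cases, the path from $w$ through $y$ to $p$ has only latent non-colliders and at most one collider, which is observed. It is open given $\mathbf D\setminus\{w,p\}$, so $p\in Q$.

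Take disjoint blocks $B_1,B_2$ of $y$ that avoid $c$. By Lemma A1(d), the sets $B_1^*,B_2^*,\{w\},\{p\}$ are mutually independent given $y$. Therefore
$$\operatorname{rank}P_{wB_1^*,\;pB_2^*}\le k,$$
and each matrix $P(B_1^*,B_2^*,p=j)$ has rank exactly $k$, by Lemma A1(c) and positivity.

Now, in $\mathcal G$, make $w$ the indicator of one state of its parent $p$. The law of the other variables is unchanged. The displayed table then contains a block-diagonal submatrix with two blocks of rank $k$. This contradicts the transfer principle.

**Step 2: Reversing edges.** Since the blanket is observed, it equals $Q$, by the description of $Q$ above and Lemma A1(a) in $\mathcal G'$. Suppose $w$ has children in $\mathcal G'$, and let $e$ be the first in a topological order. We claim that $\mathrm{Pa}'(e)=\mathrm{Pa}'(w)\cup\{w\}$. All variables below lie in $Q\cup\{w\}$, so independences among them are shared by the two models.

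- If $q\in\mathrm{Pa}'(w)\setminus\mathrm{Pa}'(e)$, then $q\perp e\mid\mathrm{Pa}'(e)$. But this conditioning set contains $w$, so it opens $q\to w\leftarrow e$ in $\mathcal G$.
- If $q\in\mathrm{Pa}'(e)\setminus(\mathrm{Pa}'(w)\cup\{w\})$, then $q$ is not a descendant of $w$, by the choice of $e$. Hence $q\perp w\mid\mathrm{Pa}'(w)$. But $q\to w$ in $\mathcal G$.

This proves the claim. Reversing $w\to e$ creates no cycle, since every other parent of $e$ is a parent of $w$. It preserves the blanket. It also preserves $\mathcal M(\mathcal G')$, because both orientations allow an arbitrary law of $(w,e)$ given their common parents. The number of children of $w$ drops by one, and we repeat Step 2 until none remain. ∎

**Lemma A3 (Matching a Latent Variable).** *Let $z$ be a latent variable of $\mathcal G$ whose anchors are all leaves. Then $\mathcal G'$ has a latent variable $y$ such that $P'(y,\mathbf D)=P(z,\mathbf D)$, after its states are renamed.*

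*Proof.* Put $k=\|z\|$, and let $A\subseteq\mathbf D$ be the anchor set of $z$. Call $a\in A$ *terminal* if no other member of $A$ descends from it in $\mathcal G'$. Steps 1–3 apply to every terminal $a$.

Choose disjoint blocks $B_1,B_2\subseteq A\setminus\{a\}$, and let $R=\mathbf D\setminus(\{a\}\cup B_1\cup B_2)$. Put
$$u_t=P(B_1\mid z=t),\qquad v_t=P(B_2\mid z=t),\qquad \rho_t=P(z=t,R).$$
The $u_t$ are linearly independent, and so are the $v_t$. By Lemma A1(e), $R$ contains a proxy of a non-anchor neighbour of $z$ whose path avoids $z$. So $R$ depends on $z$, and no two $\rho_t$ are proportional, by Lemma A1(b). Since $a,B_1,B_2,R$ are mutually independent given $z$,
$$\operatorname{rank}P_{aB_1,\;B_2R}\le k,\qquad \operatorname{rank}P_{aB_2,\;B_1R}\le k.\tag{1}$$
By the transfer principle, (1) holds throughout $\mathcal M(\mathcal G')$.

**Step 1: The variable $a$ is a leaf of $\mathcal G'$.** Otherwise a directed path leads from $a$ to a leaf $r\ne a$, and $r\in R$ because $a$ is terminal. Make $a$ a fair coin that ignores its parents, and copy it along this path. The law of $(B_1,B_2)$ is unchanged, and $(a,r)$ is independent of $(B_1,B_2)$. Thus $P_{aB_1,\,B_2r}$ has rank $2k$, contradicting (1).

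**Step 2: Reading the parents of $a$.** Let $Y=\mathrm{Pa}'(a)$. It is nonempty, since the leaf $a$ depends on $B_1$. Fix a state $s$ of $Y$, and let $N=P'(Y=s,B_1,B_2,R)$.

In $\mathcal G'$, make $a$ the indicator of $Y=s$. The row space of the first table in (1) then contains the rows of $N$ and the rows of $P_{B_1,\,B_2R}$. The latter already span the $k$-dimensional space generated by the $v_t\otimes\rho_t$. So the rows of $N$ lie in that space. Arguing likewise with the second table, we obtain vectors $\alpha_t,\gamma_t$ with
$$N=\sum_t\alpha_t\otimes v_t\otimes\rho_t=\sum_t u_t\otimes\gamma_t\otimes\rho_t .$$
Let $u_t^*$ and $v_t^*$ be functionals dual to the $u_t$ and the $v_t$. Applying $v_t^*$ gives
$$\alpha_t\otimes\rho_t=\sum_{t'}v_t^*(\gamma_{t'})\,u_{t'}\otimes\rho_{t'} .$$
Applying $u_{t'}^*$ shows that $v_t^*(\gamma_{t'})\rho_{t'}$ is a multiple of $\rho_t$. Hence $v_t^*(\gamma_{t'})=0$ for $t'\ne t$, and $\alpha_t=\psi_s(t)u_t$ for some real number $\psi_s(t)$. That is,
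$$P'(Y=s,\ \mathbf D\setminus a)=\sum_t\psi_s(t)\,P(z=t,\ \mathbf D\setminus a).\tag{2}$$
By positivity, no $\psi_s$ is identically zero. Summing (2) over $s$ and using linear independence gives $\sum_s\psi_s(t)=1$ for every $t$.

**Step 3: Every member of $Y$ is latent.** Suppose $q\in Y$ is observed. Choose $B\in\{B_1,B_2\}$ with $q\notin B$, and a state $j$ of $q$ that disagrees with $s$. Then (2) gives
$$0=P'(Y=s,q=j,B)=\sum_t\psi_s(t)\,P(z=t,q=j)\,P(B\mid z=t).$$
Linear independence and positivity force $\psi_s=0$, a contradiction.

**Step 4: Matching the states.** Fix a topological order of $\mathcal G'$. Among all parents of terminal members of $A$, let $y$ be the last, and now take $a$ to be a terminal child of $y$. Each member of $A$ is terminal or is an ancestor of a terminal member. So no member of $A$ has a parent later than $y$.

By Step 3, $y$ is latent. Take an anchor $c\ne a$ of $y$ and a proxy $p$ of $c$, both in $\mathcal G'$. Since $c$ is later than $y$, no member of $Y$ descends from $c$, and no member of $A$ is a proper descendant of $c$. In particular, $p\ne a$.

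Choose $B\in\{B_1,B_2\}$ with $c\notin B$. Then $B$ contains no descendant of $c$, so Lemma A1(d) gives
$$P'(Y=s,B,p)=P'(Y=s,B)\,P'(p\mid y=s_y),$$
where $s_y$ is the $y$-coordinate of $s$. Substitute (2) on both sides and use $B\perp p\mid z$. Comparing coefficients of the independent vectors $P(B\mid z=t)$ gives
$$\psi_s(t)\ne0\quad\Longrightarrow\quad P(p\mid z=t)=P'(p\mid y=s_y).\tag{3}$$

The variable $p$ is d-connected to both $y$ and $a$ in $\mathcal G'$. Since $a\perp p\mid z$, it also depends on $z$. By Lemma A1(b), the laws $P(p\mid z=t)$ are pairwise distinct, and so are the laws of $p$ given the states of $y$. Every $t$ and every $s$ occurs in some pair with $\psi_s(t)\ne0$. Equality of these laws is therefore a bijection between the states of $z$ and those of $y$.

Rename the states of $y$ accordingly. Then $\psi_s$ is supported on $t=s_y$, and (2) becomes
$$P'(Y=s,\ \mathbf D\setminus a)=\psi_s(s_y)\,P(z=s_y,\ \mathbf D\setminus a).\tag{4}$$
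Summing over all $s$ with a given $s_y$ yields $P'(y,\mathbf D\setminus a)=P(z,\mathbf D\setminus a)$.

**Step 5: Restoring $a$.** By (4), $Y\setminus y$ is independent of $\mathbf D\setminus a$ given $y$. Any member of $Y\setminus y$ would be latent and would have a proxy path avoiding $y$ and $a$. That path is open given $y$, contradicting Lemma A1(a). So $Y=\{y\}$.

Thus $a$ is a leaf with the single parent $z$ in one model and $y$ in the other, and
$$\sum_tP(z=t)\,P(a\mid z=t)\otimes u_t=P(a,B_1)=\sum_tP(z=t)\,P'(a\mid y=t)\otimes u_t .$$
The two tables of $a$ agree by linear independence. Hence $P'(y,\mathbf D)=P(z,\mathbf D)$. ∎

**Proof of Theorem 4.5.** We show that $P=P'$ up to renaming, by induction on $|\mathbf V|+|\mathbf Z|$ for $\mathcal G$. If $\mathbf V$ is empty, then $\mathcal G'$ has no leaves and is empty too.

Suppose $\mathcal G$ has a leaf $w$ with observed parent set $Q$. By Lemma A2, each joint law is its marginal without $w$ multiplied by the same factor $P(w\mid Q)$. Delete $w$ from both graphs, after the reversals in $\mathcal G'$. Rank faithfulness persists, because deleting a leaf only marginalizes it out. Condition 4.4 persists, because $w$ has no latent neighbour and the remaining graphs are induced subgraphs of the original ones. The induction hypothesis applies.

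Suppose instead that there is no such leaf. Then $\mathcal G$ has a latent variable. By Condition 4.4-ii, every proper descendant of an anchor of $z_1$ has only observed parents. If there were any such descendant, one of them would be a leaf, which we have excluded. So the anchors of $z_1$ are leaves, and Lemma A3 matches $z_1$ with a latent $y$ of $\mathcal G'$. Give these two variables the same name and declare them observed. The enlarged observed laws agree, and Conditions 4.2 and 4.4 still hold. The induction hypothesis again applies.

Finally, by Lemma A1(a), the d-separations of each graph are exactly the conditional independences of the common law. The two graphs are therefore Markov equivalent. ∎
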